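# Dwell-time lower bounds for speed-limited proximal dynamics in multi-agent network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cenedese, Kawano, Grammatico and Cao gave a dwell-time condition for the convergence of proximal dynamics over switching networks, and illustrated these dynamics with robots whose steps are confined to a square. We determine how far such a condition survives a speed limit. Each step must lie in $rK$, where $K$ is a convex body with the origin in its interior. We assume convex costs, compact convex constraints of diameter at most $D$, finitely many strongly connected networks with self-loops, and a common equilibrium. In dimension at least two, all such games converge under arbitrary switching if and only if $K$ is a Euclidean ball centered at the origin. For every other $K$, we find the worst-case dwell time when the costs have a common minimizer and the networks are undirected, with self-weights at least $1/2$ and Laplacians within a factor $\chi$ of one another. It has order $(\chi-1)^2D/(\chi r)$, with constants depending only on $K$, provided that $r/D$ is at most a small multiple of $(\chi-1)^2/\chi^2$. The lower bound uses three agents. On directed networks, a dwell time $O(1/r)$ suffices under linear regularity, and a fixed planar game with square steps attains this order.

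## I. Introduction

### A. Motivation: Network games with bounded steps

In proximal dynamics, each agent repeatedly minimizes a private convex cost plus its squared distance from a weighted average of its neighbors. The theory in [1] lets an agent jump to any point of a fixed constraint set. The robots simulated in [1, Sec. VI] must instead stay in a square centered at their current position.

A speed limit of this kind leaves the equilibria unchanged, so one might expect it only to slow the agents down. However, it also changes the direction of their steps. We show that a switching network can accumulate these deflections, and we compute how rarely it must switch to prevent this.

### B. Literature overview: Proximal dynamics and input saturation

Without a speed limit, convergence under arbitrary switching is known for doubly stochastic matrices [3], and for row-stochastic matrices when the proximal operators share a fixed point [5]. Both results are close to projected consensus [4]. For general row-stochastic matrices, [1] proves convergence under linear regularity and a large dwell time, and [2] removes the dwell time by modifying the matrices.

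Consensus with bounded inputs has been studied with coordinatewise saturation [6], [7] and with an operator that shortens the input without turning it [8]. For a single objective, Richtárik and Qian [9] show that a step constrained to a non-Euclidean ball can increase the distance to the minimizer. Ghosh [10] shows that player-specific adjustment speeds can make continuous best-response dynamics cycle. We are not aware of earlier dwell-time bounds for speed-limited proximal dynamics.

### C. Contribution of the paper

The main result is a lower bound (Theorem 5) that applies to every motion set other than a centered ball, in dimension at least two. We match it with an explicit upper bound (Theorem 4) for undirected networks in which the equilibrium subgradients do not depend on the mode, as happens when the costs have a common minimizer. This upper bound needs no linear regularity. It is independent of the number of agents, the costs and the algebraic connectivity.

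For directed networks, we extend both convergence theorems of [1] to speed-limited dynamics with real-valued convex costs (Theorems 1 and 3). The dwell time becomes $O(1/r)$, and Example 1 shows that this order cannot be improved.

Three of our tools are borrowed. Gap functions as Lyapunov functions are standard in game dynamics [11]. The maximum-norm argument for Theorem 2 adapts [5]. The accounting at switching times is the multiple Lyapunov function method [12].

### D. Organization of the paper

Section II gives an exact planar example and Section III sets up the problem. Sections IV and V treat fixed and switching networks. Section VI states the lower bound and Section VII concludes. The proofs are in the Appendix.

### E. Basic notation

The closed Euclidean unit ball of $\mathbb R^n$ is $\mathbb B$. Collective vectors are written $x=(x^1,\dots,x^N)$, and $x$ is a *consensus vector* if all its blocks are equal. An $N\times N$ matrix acts on collective vectors through its Kronecker product with $I_n$. The symbol $\preceq$ denotes the semidefinite order.

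### F. Operator-theoretic notation

We write $\Pi_C$ for the Euclidean projection onto $C$, $\iota_C$ for the indicator function, and $\operatorname{fix}T$ for the set of fixed points of $T$. A map $T$ is *linearly regular* if $\mathrm d(x,\operatorname{fix}T)\le\kappa\|x-Tx\|$ for some $\kappa$ and all $x$.

## II. Motivating, illustrative scenario: Three robots with square steps

**Example 1.** Let $b=(8,6)$ and $b'=(9,3)$. Robots 1 and 3 move on the segments $[0,b]$ and $[0,b']$, and robot 2 moves in $[0,10]^2$. At each time, every robot goes to the feasible point nearest to its weighted average, with its step confined to $[-r,r]^2$, where $r\le1/16$. The weights are given by one of

$$
P_1=\frac1{16}\begin{bmatrix}15&1&0\\1&8&7\\0&7&9\end{bmatrix},\qquad
P_2=\frac1{16}\begin{bmatrix}9&7&0\\7&8&1\\0&1&15\end{bmatrix}.
$$

The only equilibrium is the rendezvous at the origin. Without the speed limit, the robots reach it under every switching signal.

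Place the robots at $x^1=b$, $x^2=b+s(1,-1)$ and $x^3=b'$, with $s\in[1/2,3/4]$. Since $\langle b,x^2-b\rangle=2s>0$ and $\langle b',x^2-b'\rangle=6s>0$, robots 1 and 3 stay at the ends of their segments. The desired step of robot 2 is

$$
\left(\tfrac7{16}-\tfrac s2,\ \tfrac s2-\tfrac{21}{16}\right)\ \text{under }P_1,\qquad
\left(\tfrac1{16}-\tfrac s2,\ \tfrac s2-\tfrac3{16}\right)\ \text{under }P_2 .
$$

Both coordinates saturate, so $s$ increases by $r$ under $P_1$ and decreases by $r$ under $P_2$. Starting from $s=1/2$ and alternating the matrices every $\tau$ steps therefore gives a periodic orbit, for every integer $1\le\tau\le1/(4r)$. □

## III. Technical setup and problem formulation

We consider $N\ge2$ agents with states in $\mathbb R^n$. The following three assumptions hold throughout.

**Assumption 1 (Local costs and constraints).** Each $\mathcal X^i$ is nonempty, compact and convex, with diameter at most $D$. The cost of agent $i$ is $f^i=f^i_\circ+\iota_{\mathcal X^i}$, where $f^i_\circ:\mathbb R^n\to\mathbb R$ is convex. □

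**Assumption 2 (Networks).** The matrices $P_\sigma=[a^\sigma_{ij}]$, $\sigma=1,\dots,M$, are row stochastic, have strongly connected graphs, and have diagonal entries at least $\underline a>0$. The weight vector $q^\sigma>0$ is a left Perron vector of $P_\sigma$, and $q^\sigma=\mathbf 1$ if $P_\sigma$ is symmetric. □

These are the diagonal weights that make $P_\sigma$ an averaged operator [2, Lem. 1]. We write $L_\sigma=I-P_\sigma$.

**Assumption 3 (Motion set).** The set $K$ is compact and convex, and $\mathbb B\subseteq K\subseteq R\mathbb B$. □

Every convex body with the origin in its interior satisfies Assumption 3 after scaling. Given a speed $r>0$, a signal $\sigma(k)$ and $x(0)\in\mathcal X:=\prod_i\mathcal X^i$, the dynamics are

$$
x^i(k+1)=\operatorname*{argmin}_{y\in x^i(k)+rK}\ f^i(y)+\frac{q_i^{\sigma(k)}}2\Big\|y-\sum_j a^{\sigma(k)}_{ij}x^j(k)\Big\|^2. \tag{1}
$$

We write (1) as $x(k+1)=S_{\sigma(k)}x(k)$. Deleting the constraint $y\in x^i(k)+rK$ gives the map $T_\sigma$ studied in [1]. By convexity, $S_\sigma x=T_\sigma x$ whenever all blocks of $T_\sigma x-x$ lie in $rK$, or all blocks of $S_\sigma x-x$ lie in its interior. In particular, the two maps have the same fixed points.

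**Definition 1 (Equilibria [1]).** A network equilibrium (NWE) of mode $\sigma$ is a point of $\operatorname{fix}T_\sigma$. A persistent network equilibrium (PNWE) is a point of $\mathcal E:=\bigcap_\sigma\operatorname{fix}T_\sigma$. □

Each mode has an NWE by Brouwer's theorem.

**Lemma 1.** Two NWEs of the same mode differ by a consensus vector. If $\mathcal E\ne\emptyset$, then $\operatorname{fix}T_\sigma=\mathcal E$ for every $\sigma$. □

## IV. Time-invariant proximal dynamics

On a fixed network, the shape of the motion set does not affect convergence.

**Theorem 1 (Global convergence).** If $\sigma(k)$ is constant, then for every $K$ and $r$, every trajectory of (1) converges to an NWE. □

## V. Time-varying proximal dynamics

### A. Time-varying setup

**Assumption 4 (Existence of a PNWE).** The set $\mathcal E$ is nonempty. □

**Definition 2.** A signal has dwell time $\tau\in\{1,2,\dots\}$ if the time axis splits into consecutive finite blocks of at least $\tau$ steps, on each of which the signal is constant. □

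Adjacent blocks may use the same mode, and $\tau=1$ means arbitrary switching.

**Theorem 2 (Round motion sets).** Let Assumption 4 hold and let $K$ be a ball centered at the origin. Under every signal, every trajectory of (1) converges to a PNWE. Moreover, $\max_i\|x^i(k)-\bar x^i\|$ is nonincreasing for each $\bar x\in\mathcal E$. □

Taking $r\ge D$ shows that the same conclusions hold without a speed limit.

### B. Proximal dynamics with dwell time

**Theorem 3 (Directed networks).** Let Assumption 4 hold and let every $T_\sigma$ be linearly regular. There is a constant $C$, depending on the game and on $K$ but not on $r\in(0,1]$, such that every trajectory of (1) with dwell time $\tau\ge C/r$ converges to a PNWE. □

**Remark 1.** Example 1 satisfies these hypotheses. Its maps $T_\sigma$ are piecewise affine, so they satisfy a local error bound [13], which is global because their range is bounded. Hence the order $1/r$ is optimal. The dwell-time formula of [1, Remark 2], which does not involve $r$, cannot extend to the squares used in that paper. □

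For undirected networks, we can drop linear regularity and make the constant explicit.

**Assumption 5 (Undirected networks).** All $P_\sigma$ are symmetric, and $L_\mu\preceq\chi L_\sigma$ for all modes $\mu,\sigma$. There is $\bar x\in\mathcal E$ such that $L_\sigma\bar x$ does not depend on $\sigma$. □

A finite $\chi\ge1$ always exists, because the Laplacians have the same kernel. The last condition holds if the $f^i$ have a common minimizer, as in projected consensus. It also holds if each $f^i$ is differentiable at $\bar x^i$ for some $\bar x\in\mathcal E$.

**Theorem 4 (Explicit dwell time).** Under Assumption 5, every trajectory of (1) converges to a PNWE if the dwell time satisfies

$$
\tau>\frac{D}{\underline a\,r}\,\min\Big\{\chi-1,\ \frac{16R}{\underline a}(\chi-1)^2\Big\}. \tag{2}
$$

□

## VI. A matching lower bound

**Theorem 5 (Lower bound).** Let $n\ge2$, and suppose that $K$ is not a ball centered at the origin. There are $c>0$ and $M$, depending only on $K$, with the following property. For all $\chi>1$, $D>0$ and

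$$
0<r\le c\,\frac{(\chi-1)^2}{\chi^2}\,D, \tag{3}
$$

there is a three-agent game with $M$ modes such that:

1. The costs are indicators of polytopes of diameter at most $D$, whose intersection is $\{0\}$. Moreover, $\mathcal E=\{0\}$ and every $T_\sigma$ is linearly regular.
2. Every network is the path $1-2-3$, and Assumption 5 holds with the given $\chi$ and with $\underline a=1/2$.
3. Some signal, which uses every mode infinitely often and has dwell time
$$
\tau\ge c\,\frac{(\chi-1)^2}{\chi}\,\frac Dr,
$$
admits a trajectory with $\|x^i(k)\|\ge D/12$ for all $i$ and $k$. □

For $\underline a=1/2$, the right-hand side of (2) is at most $128R(\chi-1)^2D/(\chi r)$. Theorems 2, 4 and 5 therefore give the following dichotomy.

**Corollary 1.** Let $n\ge2$. Let $\tau^*$ be the least dwell time that guarantees convergence to a PNWE in all games satisfying Assumption 5 with given $\chi>1$, $D$, $r$ and $\underline a=1/2$. If $K$ is a centered ball, then $\tau^*=1$. Otherwise, in the range (3),

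$$
\tau^*=\Theta\!\left(\frac{(\chi-1)^2}{\chi}\,\frac Dr\right),
$$

with constants depending only on $K$. The same holds if only games with a common minimizer are allowed. □

**Remark 2.** The construction is a ratchet. Two agents lie on nearly parallel lines through the origin, and the third lies between them. One large change of weights causes a single saturated sideways step, whose deflection pushes the group away from the origin. Several small changes then restore the weights without saturation. Unlike the game in Example 1, this game depends on $r$, $\chi$ and $D$. □

## VII. Conclusion and Outlook

A speed limit preserves the convergence of proximal dynamics on a fixed network. Under switching, in dimension at least two, every motion set other than a centered ball makes a dwell time necessary. This happens even for arbitrarily small relative changes of the weights, once the speed is low enough. Under Assumption 5, the worst-case dwell time is now known up to constants in the range (3). For directed networks, we have settled only the order in $r$. The optimal dependence on the matrices, and the order without linear regularity, remain open.

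## Appendix

### Preliminaries

Fix a mode and drop its index. Inner products and norms of collective vectors are weighted by $q$, and $\partial f$ is the subdifferential of $f(x)=\sum_if^i(x^i)$ for this inner product. Thus $x\in\operatorname{fix}T$ if and only if $-Lx\in\partial f(x)$.

Put $|y|_L^2=\langle y,Ly\rangle$. The identity $q^\top P=q^\top$ and the Cauchy–Schwarz inequality give

$$
|y|_L^2=\tfrac12\sum_{i,j}q_ia_{ij}\|y^i-y^j\|^2,\qquad
\|Ly\|^2\le2(1-\underline a)|y|_L^2,\qquad
|y|_L^2\le2(1-\underline a)\|y\|^2. \tag{4}
$$

The seminorm $|\cdot|_L$ vanishes exactly on consensus vectors.

Write $x_k=x(k)$ and $u_k=x_{k+1}-x_k$. The subdifferential sum rule applies to (1), because $x^i_k$ lies in the interior of $x_k^i+rK$. Hence (1) is equivalent to the existence of $g_{k+1}\in\partial f(x_{k+1})$ such that

$$
u_k^i=\Pi_{rK}(w_k^i),\qquad w_k:=-Lx_k-g_{k+1}. \tag{5}
$$

Define

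$$
\Phi(w)=\max_{u\in(rK)^N}\ \langle w,u\rangle-\tfrac12\|u\|^2,\qquad V_k=\Phi(w_k),\qquad \gamma_k=\langle w_k,u_k\rangle .
$$

The function $\Phi$ is convex with a 1-Lipschitz gradient, and $\nabla\Phi(w_k)=u_k$. We have $\gamma_k=V_k+\frac12\|u_k\|^2\ge\|u_k\|^2$.

Since $f$ is Lipschitz on $\mathcal X$, we have $\gamma_k\le\|Lx_k\|\|u_k\|+f(x_k)-f(x_{k+1})\le Cr$. With $\rho=\min_i\sqrt{q_i}$, the set $(rK)^N$ contains the ball of radius $\rho r$. Therefore

$$
\tfrac12\min\{\|w_k\|^2,\rho r\|w_k\|\}\le V_k\le Cr. \tag{6}
$$

In particular, $w_k$ is bounded uniformly over $x_k\in\mathcal X$. Condition (5) is preserved under limits, so $S$ is continuous on $\mathcal X$.

For $\bar x\in\operatorname{fix}T$, define

$$
E(x)=\tilde f(x)+\tfrac12|x-\bar x|_L^2,\qquad \tilde f(x)=f(x)-f(\bar x)+\langle L\bar x,x-\bar x\rangle\ge0 .
$$

**Lemma 2.** There is $c_0\ge0$, depending only on $P$ and $q$ and equal to zero for symmetric $P$, such that

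$$
V_{k+1}\le\Phi(w_k-Lu_k)\le V_k-\underline a|u_k|_L^2, \tag{7}
$$

$$
E(x_{k+1})\le E(x_k)-\underline a\gamma_k+2c_0\sqrt{E(x_k)}\,|u_k|_L. \tag{8}
$$

*Proof.* We have $w_k-Lu_k=w_{k+1}+g_{k+2}-g_{k+1}$. Monotonicity of $\partial f$ gives $\langle u_{k+1},g_{k+2}-g_{k+1}\rangle\ge0$, so convexity of $\Phi$ gives the first inequality in (7). Smoothness gives $\Phi(w_k-Lu_k)\le V_k-|u_k|_L^2+\frac12\|Lu_k\|^2$, and (4) gives the second.

Let $e=x_k-\bar x$. From $f(x_{k+1})-f(x_k)\le\langle g_{k+1},u_k\rangle$ we obtain

$$
E(x_{k+1})-E(x_k)\le-\gamma_k+\tfrac12|u_k|_L^2+\tfrac12\big(\langle e,Lu_k\rangle-\langle Le,u_k\rangle\big).
$$

By (4), the first two terms sum to at most $-\underline a\gamma_k$. The last bilinear form vanishes if either argument is a consensus vector, and vanishes identically for symmetric $P$. It is therefore at most $\sqrt2c_0|e|_L|u_k|_L$ for a suitable $c_0$. Finally, $|e|_L^2\le2E(x_k)$. ∎

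### Proof of Lemma 1

Let $x,\bar x\in\operatorname{fix}T_\sigma$. Monotonicity of $\partial f$ gives $|x-\bar x|^2_{L_\sigma}\le0$, so $x-\bar x$ is a consensus vector. Hence, for every mode $\mu$, we have $L_\mu x=L_\mu\bar x$ and $\langle L_\mu\bar x,x-\bar x\rangle_{q^\mu}=0$.

Both points minimize $f+\langle L_\sigma\bar x,\cdot\rangle_{q^\sigma}$, so $f(x)=f(\bar x)$. If $\bar x\in\mathcal E$, it follows that $x$ also minimizes $f+\langle L_\mu x,\cdot\rangle_{q^\mu}$, that is, $x\in\operatorname{fix}T_\mu$. ∎

The same argument shows that $E$ does not depend on the choice of $\bar x\in\operatorname{fix}T$.

### Proof of Theorem 1

Induction on $l$ in (8), with $\gamma_j\ge V_j$, gives

$$
E(x_{k+l})+\underline a\sum_{j=k}^{k+l-1}V_j\le\Big(\sqrt{E(x_k)}+c_0\sum_{j=k}^{k+l-1}|u_j|_L\Big)^2 .
$$

By (7), the left side is at least $\underline a\,lV_{k+l}$, and the right side is at most $2E(x_k)+2c_0^2l(V_k-V_{k+l})/\underline a$. Thus

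$$
V_{k+l}\le\vartheta V_k+\frac{2E(x_k)}{\underline a\,l},\qquad \vartheta:=\frac{2c_0^2}{\underline a^2+2c_0^2}<1. \tag{9}
$$

Letting $l\to\infty$ and then $k\to\infty$ shows that $V_k\to0$. Hence $u_k\to0$, and eventually $x_{k+1}=Tx_k$. The iterates of $T$ converge to a fixed point by [2, Th. 1], applied to the costs $f^i/q_i$. ∎

### Proof of Theorem 2

Fix $\bar x\in\mathcal E$ and put $e=x-\bar x$. For a centered ball, (5) reads $u^i=t_iw^i$ with $t_i\in(0,1]$. Let $\bar g=-L\bar x\in\partial f(\bar x)$, with $L$ taken in the current mode. Then

$$
e^i_{k+1}=\zeta^i-t_i(g^i_{k+1}-\bar g^i),\qquad \zeta^i:=(1-t_i)e_k^i+t_i\sum_ja_{ij}e^j_k .
$$

Monotonicity of $\partial f^i$ yields

$$
\|e^i_{k+1}\|^2+\|e^i_{k+1}-\zeta^i\|^2\le\|\zeta^i\|^2. \tag{10}
$$

So $\max_i\|e_k^i\|$ is nonincreasing. Call its limit $d$.

Choose a subsequence along which $x_k$ converges and the next $N$ modes form a fixed word. By continuity, we obtain a trajectory $y_0,\dots,y_N$ with $\max_i\|y^i_l-\bar x^i\|=d$ for all $l$. Let $v$ be a block of $y_N-\bar x$ of norm $d$, and put $I_l=\{i:y_l^i-\bar x^i=v\}$.

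If $i\in I_{l+1}$, then (10) and strict convexity of the ball force $j\in I_l$ whenever $a_{ij}>0$, including $j=i$. Strong connectivity gives $|I_l|\ge\min\{N,|I_{l+1}|+1\}$. Thus $I_0$ and $I_1$ contain all agents, and $y_1=y_0$.

By Lemma 1, the cluster point $y_0$ lies in $\mathcal E$. Applying the monotonicity just proved with $\bar x=y_0$ gives $x_k\to y_0$. ∎

### Proof of Theorem 3

Consider the first block. The constants below are independent of $r$ and $x_0$.

The point $x_{k+1}$ is the proximal point of $f$ at $x_{k+1}+g_{k+1}=Px_k+u_k-w_k$. Hence $\|Tx_k-x_{k+1}\|\le\|w_k-u_k\|\le\|w_k\|$, and $\|Tx_k-x_k\|\le2\|w_k\|$. By linear regularity and Lemma 1, some $\bar x\in\mathcal E$ satisfies

$$
\|x_k-\bar x\|\le2\kappa\|w_k\|. \tag{11}
$$

By convexity, $\tilde f(x_{k+1})\le\langle-w_k-L(x_k-\bar x),x_{k+1}-\bar x\rangle$. Together with (11) and (6), this gives

$$
E(x_{k+1})\le C\|w_k\|^2\le C'(V_k+V_k^2/r^2).
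$$

Now apply (9) at time $k+1$. If $V_k\le v$, then $V$ falls to at most $\frac{1+\vartheta}2v$ within $O(1+v/r^2)$ steps. Starting from $v=Cr$ and summing a geometric series, we reach $V_k\le\epsilon r^2$, for any fixed $\epsilon>0$, within $O(1/r+\log(1/r))=O(1/r)$ steps.

For small $\epsilon$, (6) and (11) then give $\max_i\|x_k^i-\bar x^i\|\le r/2$. By Theorem 2, every $T_\sigma$ preserves this inequality, so its steps lie in $r\mathbb B\subseteq rK$. The speed limit is never active again, and Theorem 2 gives convergence. ∎

### Proof of Theorem 4

If $r\ge D$, the speed limit is inactive and Theorem 2 applies, so let $r<D$. All norms are now unweighted. By Assumption 5, $\tilde f$ is the same in all modes, and so $E_\mu\le\chi E_\sigma$.

*Step 1: the cost of a deflection.* Let $e_k=x_k-\bar x$. The vector $w_k^i-u_k^i$ is normal to $rK$ at $u_k^i$, and $r\mathbb B\subseteq rK$. Hence $r\|w_k^i-u^i_k\|\le\langle w_k^i-u_k^i,u_k^i\rangle$, and

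$$
\langle u_k-w_k,e_{k+1}\rangle\le\frac Dr\big(\gamma_k-\|u_k\|^2\big).
$$

Convexity, polarization and (4) give

$$
\langle w_k,e_{k+1}\rangle\le-\tilde f(x_{k+1})-\langle Le_k,e_{k+1}\rangle\le-E(x_{k+1})+\|u_k\|^2 .
$$

Since $\frac12\|e_{k+1}\|^2-\frac12\|e_k\|^2=\langle u_k,e_{k+1}\rangle-\frac12\|u_k\|^2$, we obtain

$$
\tfrac12\|e_{k+1}\|^2\le\tfrac12\|e_k\|^2-E(x_{k+1})+\frac Dr\gamma_k .
$$

Consider a block in mode $\sigma$, leading from $x=\bar x+e$ to $x'=\bar x+e'$. Put $\Delta=E_\sigma(x)-E_\sigma(x')$ and $\Lambda=D/(\underline ar)$. By (8), $E_\sigma$ is nonincreasing on the block and $\underline a\sum_k\gamma_k\le\Delta$. Therefore

$$
\tfrac12\|e'\|^2\le\tfrac12\|e\|^2-\tau E_\sigma(x')+\Lambda\Delta. \tag{12}
$$

*Step 2: the linear term in (2).* Let $W$ be the value of $\frac12\|e\|^2+\Lambda E$ at the start of a block, with $E$ taken in the mode of that block. By (12), $W$ decreases from one block to the next by at least $(\tau-(\chi-1)\Lambda)E_\sigma(x')$.

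*Step 3: the quadratic term in (2).* Put $B=4R/\underline a$. This term matters only if $4B(\chi-1)\le1$, which we now assume.

Let $z=x-x'$. Let $\hat w=w_l-Lu_l$, where $l$ is the last step of the block. Then $-\hat w\in\partial f(x')+Lx'$, so

$$
\tfrac12|z|_L^2\le\Delta+\langle\hat w,z\rangle=\Delta+\sum_k\langle\hat w,-u_k\rangle .
$$

By (7), $\Phi(\hat w)\le V_k$ for every step $k$ of the block. Since $-u_k/R\in(rK)^N$, the definition of $\Phi$ gives $\langle\hat w,-u_k/R\rangle\le V_k+\frac12\|u_k\|^2=\gamma_k$. Hence $|z|_L^2\le2(1+R/\underline a)\Delta\le B\Delta$.

The matrix $G=L_\sigma-L_1$ satisfies $|\langle y,Gy'\rangle|\le(\chi-1)|y|_{L_\sigma}|y'|_{L_\sigma}$. Therefore

$$
\begin{aligned}
\Delta&=E_1(x)-E_1(x')+\langle e',Gz\rangle+\tfrac12\langle z,Gz\rangle\\
&\le E_1(x)-E_1(x')+2B(\chi-1)^2E_\sigma(x')+\tfrac14\Delta+\tfrac18\Delta .
\end{aligned}
$$

It follows that $\Delta\le2(E_1(x)-E_1(x'))+4B(\chi-1)^2E_\sigma(x')$. By (12), the function $\frac12\|e\|^2+2\Lambda E_1$ decreases over the block by at least $(\tau-4B\Lambda(\chi-1)^2)E_\sigma(x')$.

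*Step 4: convergence.* Under (2), Step 2 or Step 3 shows that the energies at the ends of the blocks are summable. The energy increases only at switches, and by a factor of at most $\chi$, so $E_{\sigma(k)}(x_k)\to0$. By (8), $u_k\to0$. The speed limit is eventually inactive, and Theorem 2 applies. ∎

### Proof of Theorem 5

By scaling, take $D=6$.

*Step 1: a deflected step.* Some $\bar u\in\partial K$ has an outward normal that is not parallel to $\bar u$. Otherwise, all boundary points $u,u'$ would satisfy $\|u\|\ge\|u'\|\cos\angle(u,u')$. Chaining this inequality through $l$ equally spaced directions and letting $l\to\infty$ would give $\|u\|\ge\|u'\|$, so $K$ would be a centered ball.

Let $\nu$ be such a normal, with $\|\nu\|=1/8$, and let $Y=\operatorname{span}(\bar u,\nu)$. Write $\bar u+\nu=\lambda p$ with $\|p\|=1$ and $\lambda>0$. Then

$$
\lambda\ge1,\qquad\lambda p\in\tfrac98K,\qquad\Pi_{K\cap Y}(\lambda p)=\bar u .
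$$

Choose a unit vector $b\in Y$, orthogonal to $p$, such that $\omega:=-\langle b,\nu\rangle\in(0,1/8]$. Put $m=\lceil4\lambda\rceil$ and $\eta=\omega/(24(m+1))$. All these quantities depend only on $K$.

*Step 2: the game.* Define

$$
\delta=\frac{\chi-1}{2(\chi+1)},\qquad\varphi=\frac{2\lambda r}\delta,\qquad b'=b\cos\varphi+p\sin\varphi,\qquad\alpha=\frac1{2(\chi+1)} .
$$

Note that $\varphi\ge4\lambda r$. By taking $c$ small in (3), we can make $\varphi^2/r=4\lambda^2r/\delta^2$ smaller than any given constant. Then $r$ and $\varphi$ are small too. All constants in $O(\cdot)$ below depend only on $K$, so every $O(\varphi^2)$ term is an arbitrarily small fraction of $r$.

Let $\mathcal X^1=[-2b,2b]$, $\mathcal X^3=[-2b',2b']$ and $\mathcal X^2=\{sb+tp:|s|,|t|\le2\}$. In mode $j\in\{0,\dots,m\}$, edge $\{1,2\}$ has weight $\alpha$ and edge $\{2,3\}$ has weight

$$
\beta_j=\frac{\alpha\theta_j}{1-\theta_j},\qquad\theta_j=\frac12+\frac{j\delta}m .
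$$

Then $\alpha=\beta_0\le\beta_j\le\beta_m=\chi\alpha$ and $\alpha+\beta_m=1/2$. Claims 1 and 2 follow from Lemma 1 and the argument in Remark 1. Set

$$
\tau=\Big\lceil\frac{\eta r}{\alpha\varphi^2}\Big\rceil .
$$

Then $\tau\ge\eta(\chi-1)^2/(16\lambda^2\chi r)$, as required. Also $\tau\alpha\varphi^2\le2\eta r$, because $\varphi^2/r$ is small.

*Step 3: linear steps.* Let $H_j$ be the compression of $L_j$ to $\mathbb Rb\times Y\times\mathbb Rb'$. It is symmetric, with $0\prec H_j\preceq I$. The desired step $h=-H_jx$ is

$$
h^1=\alpha\langle b,x^2-x^1\rangle b,\qquad h^2=\alpha(x^1-x^2)+\beta_j(x^3-x^2),\qquad h^3=\beta_j\langle b',x^2-x^3\rangle b' .
$$

The agents will always have norms close to 1, so the relative boundaries of the $\mathcal X^i$ play no role. If every $h^i$ lies in $rK$, the update is $x\mapsto x+h$, which we call a *linear step*. Along linear steps in one mode, $\|h\|$ is nonincreasing.

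Let $\Sigma(x)=\langle b',x^1+x^2+x^3\rangle$. The blocks of $L_jx$ sum to zero, and the component removed from agent 3 is orthogonal to $b'$. Hence

$$
\Sigma(h)=-\alpha\sin\varphi\,\langle p,x^2\rangle. \tag{13}
$$

Define $\xi_j=(b,\ (1-\theta_j)b+\theta_jb',\ b')$ and $\mathbf p=(0,p,0)$. Direct calculation gives

$$
\|H_j\xi_j\|\le\alpha\varphi^2,\qquad \xi_j-\xi_l=\frac{j-l}m\,2\lambda r\,\mathbf p+O(\varphi^2),\qquad H_m\mathbf p=\tfrac12\mathbf p+O(\varphi). \tag{14}
$$

Call $x$ *$j$-settled* if $|\Sigma(x)-3|\le r$ and $\|H_jx\|\le(2+2\lambda/\eta)\alpha\varphi^2$. We claim that such a point satisfies

$$
x=s\xi_j+O(\varphi^2),\qquad s:=\Sigma(x)/3=1+O(r). \tag{15}
$$

To see this, write $x^1=s_1b$ and $x^3=s_3b'$. The bound on $h^1$ gives $\langle b,x^2\rangle=s_1+O(\varphi^2)$. The bound on $h^2$ gives $x^2=(1-\theta_j)x^1+\theta_jx^3+O(\varphi^2)$. Since $\theta_j\ge1/2$, we get $s_1=s_3\cos\varphi+O(\varphi^2)$. Evaluating $\Sigma$ shows that $s_1$ and $s_3$ both equal $s+O(\varphi^2)$, which proves (15).

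Next, consider $\tau$ linear steps in mode $j$, starting within distance $2\lambda r$ of $s\xi_j$, where $0\le s\le2$. We call this a *run*. By (14), a run stays within $2\lambda r+2\tau\alpha\varphi^2\le4\lambda r$ of $s\xi_j$. Thus $|\langle p,x^2\rangle|\le3\varphi$ throughout. By (13), the changes of $\Sigma$ during a run have total absolute value at most

$$
3\tau\alpha\varphi^2\le\frac{\omega r}{4(m+1)}. \tag{16}
$$

Since $t(1-t)^\tau\le1/\tau$ on $[0,1]$, the spectral theorem shows that at the end of a run

$$
\|H_jx\|\le2\alpha\varphi^2+\frac{2\lambda r}\tau\le\Big(2+\frac{2\lambda}\eta\Big)\alpha\varphi^2 .
$$

So a run ends $j$-settled, provided that $|\Sigma-3|\le r$ at its end.

*Step 4: one cycle.* Start from a 0-settled point with $3-\omega r/4\le\Sigma\le3$. The point $\xi_0$ qualifies. The cycle has four phases.

(a) *One saturated step.* Switch to mode $m$. By (14) and (15), we have $x=s\xi_m-2\lambda r\mathbf p+O(\varphi^2)$, so $h=\lambda r\mathbf p+O(\varphi^2)$. Agents 1 and 3 take their desired steps. Agent 2 moves by

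$$
\Pi_{rK\cap Y}(h^2)=h^2-r\nu+O(\varphi^2).
$$

By (13), $\Sigma$ increases by $\omega r+O(\varphi^2)$, which lies between $3\omega r/4$ and $5\omega r/4$. The new state is

$$
x=s\xi_m-\lambda r\mathbf p-r(0,\nu,0)+O(\varphi^2).
$$

It is within $2\lambda r$ of $s\xi_m$.

(b) *A run in mode $m$.* By (14), $(I-H_m)^k\mathbf p=2^{-k}\mathbf p+O(\varphi)$ uniformly in $k$. After $k$ further linear steps, the desired step is therefore

$$
2^{-k-1}\lambda r\,\mathbf p+z_k,\qquad\|z_k\|\le r/8+O(\varphi^2)\le r/4 .
$$

Its blocks lie in $(\frac9{16}+\frac14)rK\subseteq rK$. By induction, all $\tau$ steps are linear.

(c) *Runs in modes $m-1,\dots,0$.* By (14) and (15), a $(j+1)$-settled point is within $2\lambda r/m+O(\varphi^2)\le r/2+O(\varphi^2)$ of $s\xi_j$. Hence $\|H_jx\|\le r$, and all following steps in mode $j$ are linear.

By (a) and (16), we have $3+\omega r/4\le\Sigma\le3+3\omega r/2$ throughout (b) and (c). Each of the $m+1$ runs therefore ends settled, as the next run requires.

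(d) *Waiting.* Remain in mode 0 until the first time at which $\Sigma\le3$. The steps stay linear and $\|H_0x\|$ does not increase. By (13) and (15), each step decreases $\Sigma$, by at most $O(\varphi^2)$, so the state stays 0-settled. The waiting time is finite, because $(I-H_0)^k\to0$. At its end, $3-\omega r/4\le\Sigma\le3$, which is the starting condition of the cycle.

Repeating the cycle gives a signal with dwell time $\tau$ that uses every mode infinitely often. The state always lies within $O(r)$ of some $\xi_j$, so every agent has norm at least $1/2=D/12$ at all times. ∎
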